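# A Short Proof of the Optimal Unbiased Estimator Theorem for Finite Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent's observed score can be corrected for luck whenever the probabilities of some events are known. Consider a finite tree of histories in which the distribution of the next event is known at some histories and unrestricted at the rest. Zinkevich, Bowling, Bard, Kan, and Billings showed that the advantage sum built from the true value function has minimum variance among all functions of the outcome that are unbiased whatever the unknown dynamics may be. This paper gives a short, self-contained proof. We reweight each outcome by its advantage sum plus a constant and observe that the known probabilities do not change. Unbiasedness under this one alternative then implies optimality. Their characterization of all unbiased estimators follows as a corollary.

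## Introduction

A poker player's winnings reflect both her decisions and her cards. An observer rarely knows how she decides, but does know how the cards are dealt. How much noise can this knowledge remove without introducing bias?

Zinkevich *et al.* (2006a) answered this question for finite games. Their *advantage sum* uses a value function to subtract the luck from each event whose distribution is known. Their main theorem (Theorem 3) says that with the true value function, no unbiased estimator has smaller variance. They also show that every advantage sum is unbiased (Theorem 1), and that every unbiased estimator coincides with an advantage sum on the possible outcomes (Theorem 2). The construction underlies later evaluation tools (White & Bowling 2009; Burch *et al.* 2018; Kim & Sandholm 2026).

Two approaches have been taken to optimality. The first optimizes over value functions. Results of this kind also appear in work on control variates (Davis, Schmid, & Bowling 2020; Pan & Schölkopf 2026). To reach *all* unbiased estimators, this approach needs the characterization as well. The original argument obtains the characterization by analyzing conditional biases. It then shows nonconstructively that a minimizer exists, and optimizes the value function one history at a time. (We rely here on the published sketches. The full proofs are in a technical report (Zinkevich *et al.* 2006b) that we have not seen.)

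The second approach computes an information bound. Jiang and Li (2016) show that the doubly robust estimator with exact values attains the Cramér–Rao bound in tree-structured decision processes. Their on-policy case is the present problem with known and unknown steps alternating. The proof computes a Fisher information matrix, inverts it subject to constraints, and combines it with the Jacobian of the expected utility. Kallus and Uehara (2020) derive the corresponding semiparametric efficiency bound. Both papers also treat off-policy evaluation, which we do not.

This paper proves the main theorem by writing down one alternative dynamics. The proof needs no characterization, existence argument, derivative, or matrix, and it allows events of probability zero. We then obtain the characterization by applying the main theorem to an estimator's own error. We keep the original hypotheses and numbering for Theorems 1–3. The original perturbation bounds for inexact value functions are separate results and are not treated here.

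The ingredients are classical. An unbiased estimator has minimum variance if it is uncorrelated with every unbiased estimator of zero (Lehmann & Scheffé 1950). Likelihood ratios supply such variables (Barankin 1949; Stein 1950), and a single one gives the bound of Hammersley (1950) and Chapman and Robbins (1951). Our reweighting is an *h*-transform (Doob 1957), and a similar device produces new martingale measures in incomplete markets (see Harrison & Pliska 1981). Our contribution is the observation that the optimal advantage sum, shifted and scaled, is exactly the likelihood ratio of an explicit admissible dynamics. We have not found this argument in earlier work on the problem.

## Example: One-Card Poker

Alice receives a high or low card with equal probability and bets. Bob then calls or folds, in an unknown way that may depend on her card. Suppose that in fact he calls half the time in both cases. Alice then expects $3/2$ with a high card, $-1/2$ with a low card, and $1/2$ overall. Her card is therefore worth $+1$ or $-1$ in luck. Subtracting this from her winnings $u$ gives the advantage sum $u^*$.

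| Outcome | high, call | high, fold | low, call | low, fold |
|---|---|---|---|---|
| True probability | 1/4 | 1/4 | 1/4 | 1/4 |
| $u$ | 2 | 1 | −2 | 1 |
| $u^*$ | 1 | 0 | −1 | 2 |
| Probability reweighted by $2+u^*$ | 3/10 | 2/10 | 1/10 | 4/10 |

In the last row the deal is still fair. Only Bob has changed: he now calls with probability $3/5$ against the high card and $1/5$ against the low one. The difference $d$ of two unbiased estimators must average to zero against both versions of Bob. So, under the true probabilities, both $d$ and $(2+u^*)d$ have mean zero. Hence $d$ is uncorrelated with $u^*$, and adding it cannot lower the variance. We will see that the same reweighting works in every finite tree.

## Formalism

We use the model of Zinkevich *et al.* (2006a). The **histories** form a finite, nonempty set $H$ of event sequences that is closed under prefixes. We write $\emptyset$ for the empty history, $|h|$ for the length of $h$, $h(t)$ for its prefix of length $t$, and $h\circ e$ for $h$ followed by the event $e$. An event $e$ is **legal** at $h$ if $h\circ e\in H$, and sums over $e$ range over legal events. The histories with no legal event form the set $O$ of **outcomes**. A **utility** is any function $u:O\to\mathbf R$.

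A **dynamics** $\sigma$ assigns to each $h\in H\setminus O$ a distribution $\sigma(\cdot|h)$ on its legal events. Our knowledge consists of a set $K\subseteq H\setminus O$ and such a distribution $k(\cdot|h)$ for each $h\in K$. Let $\Sigma_k$ be the set of all dynamics that agree with $k$ on $K$. Outside $K$, these may depend on the entire history in any way.

### Probability, Expectation and Variance

The probability $\Pr_\sigma[h]$ of reaching $h$ is the product of the probabilities of its steps:

$$\Pr\nolimits_\sigma[\emptyset]=1,\qquad \Pr\nolimits_\sigma[h\circ e]=\Pr\nolimits_\sigma[h]\,\sigma(e|h). \tag{1}$$

This gives a distribution on $O$, with expectation $\mathbf E_\sigma$ and variance $\mathbf{Var}_\sigma$. A history is **possible under $\sigma$** if $\Pr_\sigma[h]>0$. It is **possible under $k$** if it is possible under some member of $\Sigma_k$.

### Unbiased Estimators

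A function $\hat u:O\to\mathbf R$ is an **unbiased estimator of $u$ for $k$** if $\mathbf E_\sigma[\hat u]=\mathbf E_\sigma[u]$ for every $\sigma\in\Sigma_k$.

For a **value function** $V:H\to\mathbf R$ and $h\in K$, let $Q_{V,k}(h)=\sum_e k(e|h)V(h\circ e)$. The **advantage sum** is $\hat u_{V,k}=u+L_V$, where

$$L_V(o)=\sum_{\substack{0\le t<|o|\\ o(t)\in K}}\big(Q_{V,k}(o(t))-V(o(t+1))\big). \tag{2}$$

The correction $L_V$ depends only on $V$ and $k$.

The **value function of $u$ under $\sigma$** is defined backward from the outcomes:

$$V^\sigma(o)=u(o),\qquad V^\sigma(h)=\sum_e\sigma(e|h)\,V^\sigma(h\circ e). \tag{3}$$

Thus $V^\sigma(h)=\mathbf E_\sigma[u\,|\,h]$ whenever $h$ is possible under $\sigma$. At other histories the conditional expectation is undefined, and (3) fixes a convention. The choice is immaterial. For $\sigma\in\Sigma_k$ and an outcome possible under $\sigma$, formula (2) gives nonzero weight only to values at histories possible under $\sigma$.

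## Theoretical Results

Theorems 1 and 2 describe the unbiased estimators, and Theorem 3 identifies the best one. Throughout, $H$ is finite, while $K$, $k$, and $u$ are arbitrary.

### Characterization of Unbiased Estimators

We begin with unbiasedness. The proof is the original one, condensed.

**Theorem 1** *For every $V:H\to\mathbf R$, the advantage sum $\hat u_{V,k}$ is an unbiased estimator of $u$ for $k$.*

**Proof:** Let $\sigma\in\Sigma_k$. The step from $h\in K$ to $h\circ e$ is taken with probability $\Pr_\sigma[h]\,k(e|h)$. Therefore

$$\mathbf E_\sigma[L_V]=\sum_{h\in K}\Pr\nolimits_\sigma[h]\sum_e k(e|h)\big(Q_{V,k}(h)-V(h\circ e)\big)=0,$$

since each inner sum vanishes by the definition of $Q_{V,k}$. ■

The converse also holds.

**Theorem 2** *If $\hat u$ is an unbiased estimator of $u$ for $k$, then there is a $V:H\to\mathbf R$ such that $\hat u(o)=\hat u_{V,k}(o)$ for every outcome $o$ possible under $k$.*

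We will deduce this from Theorem 3, whose proof uses only Theorem 1.

### Unbiased Estimators of Minimum Variance

We now prove the main theorem, together with the exact excess variance of any competitor.

**Theorem 3** *Let $\sigma\in\Sigma_k$ and $u^*=\hat u_{V^\sigma,k}$. Then $u^*$ is an unbiased estimator of $u$ for $k$, and every unbiased estimator $\hat u$ of $u$ for $k$ satisfies*

$$\mathbf{Var}_\sigma[\hat u]=\mathbf{Var}_\sigma[u^*]+\mathbf E_\sigma\big[(\hat u-u^*)^2\big]. \tag{4}$$

*In particular, $u^*$ has minimum variance under $\sigma$ among all unbiased estimators of $u$ for $k$.*

**Proof:** Unbiasedness is Theorem 1. Write $V=V^\sigma$, and add up the increments of $V$ over the *unknown* steps of each history:

$$W(h)=c+V(\emptyset)+\sum_{\substack{0\le t<|h|\\ h(t)\notin K}}\big(V(h(t+1))-V(h(t))\big).$$

Choose the constant $c$ so that $W>0$ on the finite set $H$. Along an outcome $o$, the utility $u(o)$ is $V(\emptyset)$ plus all the increments of $V$. By (3), $Q_{V,k}=V$ on $K$, so the correction (2) removes exactly the increments at known steps. Hence $W(o)=c+u^*(o)$.

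Define

$$\tau(e|h)=\sigma(e|h)\,\frac{W(h\circ e)}{W(h)}\ \ge 0.$$

If $h\in K$, then $W(h\circ e)=W(h)$, so $\tau(\cdot|h)=k(\cdot|h)$. If $h\notin K$, then $W(h\circ e)-W(h)=V(h\circ e)-V(h)$ has mean zero under $\sigma(\cdot|h)$ by (3), so $\tau(\cdot|h)$ sums to one. Thus $\tau\in\Sigma_k$. The ratios telescope along each outcome, giving

$$\Pr\nolimits_\tau[o]=\Pr\nolimits_\sigma[o]\,\frac{c+u^*(o)}{W(\emptyset)}.$$

Both estimators are unbiased, so $d=\hat u-u^*$ has mean zero under $\sigma$ and under $\tau$. Therefore

$$0=W(\emptyset)\,\mathbf E_\tau[d]=\mathbf E_\sigma[(c+u^*)\,d]=\mathbf E_\sigma[u^*d].$$

So $u^*$ and $d$ are uncorrelated under $\sigma$, and expanding $\mathbf{Var}_\sigma[u^*+d]$ gives (4). ■

Because the utility was arbitrary, we can take it to be the error of an unbiased estimator. This yields the characterization.

**Proof of Theorem 2:** Let $\rho\in\Sigma_k$ be uniform over the legal events at each nonterminal history outside $K$. Every outcome possible under $k$ is possible under $\rho$. Let $V$ be the value function of the utility $u-\hat u$ under $\rho$, so that the advantage sum for this utility is $u-\hat u+L_V$.

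The constant $0$ is an unbiased estimator of $u-\hat u$ for $k$, and its variance is zero. Both terms on the right of (4) are nonnegative, so Theorem 3 forces $\mathbf E_\rho[(u-\hat u+L_V)^2]=0$. Hence $\hat u=u+L_V=\hat u_{V,k}$ on every outcome possible under $\rho$. ■

## Conclusion

We gave a short proof that, in a finite tree, the advantage sum with the true value function is a minimum variance unbiased estimator. Its running total stands still at known steps and changes with mean zero at unknown ones. Reweighting by that total therefore alters only the unknown dynamics, and every unbiased estimator must remain unbiased after the change.

The proof also shows where the model's main assumption enters: the alternative $\tau$ may depend on the entire history. If we know more, for example that an opponent cannot react to hidden cards, then $\tau$ may be inadmissible and better estimators may exist. AIVAT (Burch *et al.* 2018) exploits knowledge of this kind, which lies outside both the original theorem and this paper.
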